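# Centred data augmentation for diffusions with a nonparametric diffusion coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract**

A continuous path determines its quadratic variation. For this reason the Gibbs sampler that alternates between the diffusion coefficient and the missing path is regarded as reducible, and its discretisations as slowing down in proportion to the number $M$ of imputed points. We ask what remains of this picture when the coefficient is an unknown function of the state. We consider uniformly elliptic diffusions on the $d$-dimensional torus, with known drift, fixed data, exact Gibbs updates and a stationary Gaussian prior whose spectrum decays regularly. Under Gaussian observation error there is a dichotomy. If the prior is quasi-analytic, the continuous-time sampler never moves. Otherwise it has a spectral gap, uniformly over discretisations, although the path laws of two independent prior draws are almost surely singular. With exact observations and a Matérn prior of regularity $\alpha$, the continuous-time sampler conserves the derivatives of order less than $\alpha$ at the observed points, and nothing else. For the same prior, $d\ge3$, large $M$ and small error level $\varsigma\ge0$, the mixing time from a warm start has exact order $\min\{M^{\alpha/(\alpha+1)},\varsigma^{-2\alpha}\}$. For $d=2$ this holds up to a squared logarithm.

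## 1 Overview of data augmentation for the diffusion coefficient

Likelihood inference for a discretely observed diffusion

$$\mathrm dV_s=b(V_s)\,\mathrm ds+\sigma(V_s;\theta)\,\mathrm dB_s,\qquad \Gamma=\sigma\sigma^T, \tag{1}$$

is naturally treated as a missing data problem. The most direct algorithm draws the path given $\theta$ and the data, and then draws $\theta$ given the path. We call it the *centred* algorithm. Its weakness comes from the identity

$$\langle V\rangle_t=\int_0^t\Gamma(V_s;\theta)\,\mathrm ds . \tag{2}$$

In the usual parametric models (2) determines $\theta$, so the second step returns the value from which the first step started. This was pointed out in [24], together with a scalar example in which the convergence time is of the order of the number of imputed points. A similar linear deterioration occurs in hierarchical inverse problems [1].

The response has been to reparametrise the missing data, as in [12, 20, 24]. Papaspiliopoulos, Roberts and Stramer [23] unify such constructions. In their Sections 3.3 and 4 they trace the failure of the centred algorithm to a general cause: the laws of the missing data for different parameter values are mutually singular. Recent quantitative analyses of data augmentation [4, 10] work with a unit diffusion coefficient, where the issue does not arise. Meanwhile, Bayesian methods have been developed in which the diffusion coefficient is an unknown function of the state [21, 22], with algorithms that avoid imputation altogether [11]. We know of no analysis of the centred algorithm for such models.

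At first sight these models are the worst case, since there are infinitely many parameters to freeze. However, (2) reveals $\Gamma$ only where the path has been. The algorithm is free to change $\Gamma$ elsewhere, and the next path will go somewhere else.

### Aims of this paper

We determine what the centred algorithm freezes, and how quickly its discretisations deteriorate. Throughout, the state space is a torus, $\Gamma$ is uniformly elliptic, the drift is known, the data are fixed and both conditional distributions are sampled exactly.

First, we show that singularity for almost every pair of parameters is compatible with a spectral gap. For noisy data and the Gaussian priors of Section 2.1, an integral test on the prior spectrum decides between a gap and complete immobility (Theorem 1). Second, for exact data and Matérn priors we identify all conserved quantities of the continuous-time algorithm, and find that they are generated by finitely many numbers (Theorem 2). Our main result, Theorem 3, gives the warm-start mixing time for Matérn priors in terms of the imputation frequency and the error level. It is sharp up to constants for $d\ge3$, and up to a squared logarithm for $d=2$. The dependence on the number of imputed points is sublinear, with an exponent that does not involve $d$.

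Section 2 sets up the problem and treats continuous paths. Section 3 gives the mixing time and the estimates behind it. Section 4 contains a discussion, and the proofs are in the appendices.

## 2 The centred algorithm in continuous time

### 2.1 Preliminaries

The process takes values in $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with distance $|x-y|$. The drift is Lipschitz. The parameter is a function $\theta:\mathbb T^d\to\mathbb R^q$, and

$$\Gamma(x;\theta)=\Phi(\theta(x)).$$

The link $\Phi$ is injective and smooth, with bounded derivatives of all orders. Its values are symmetric matrices with eigenvalues in a fixed compact subset of $(0,\infty)$. Examples are $\Phi(z)=(2+\tanh z)I_d$, and the same function applied to a symmetric matrix $z$, which leaves all entries of $\Gamma$ unknown.

Under the prior $\mu$, the coordinates of $\theta$ are independent centred stationary Gaussian fields. Their $k$th Fourier coefficients have variance bounded above and below by constant multiples of $e^{-2\omega(|k|)}$. We assume that $\omega$ is continuous, increasing and concave, that $\omega(0)=0$, that $x\mapsto\omega(e^x)$ is convex, and that for some $\alpha>0$

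$$\omega(t)\ge(\alpha+d/2)\log(1+t)-C .$$

We write $(H,\|\cdot\|)$ for the Cameron–Martin space. The case $\omega(t)=(\alpha+d/2)\log(1+t)$ is the *Matérn prior of regularity $\alpha$*. Then $H$ is the Sobolev space of order $\alpha+d/2$, and draws are Hölder of every order below $\alpha$.

The initial value $V_0$ is uniform. We observe $v_i=V_i+\varsigma\zeta_i$ modulo 1, for $i=0,\dots,n$, where $n\ge1$, $\varsigma\ge0$ and the $\zeta_i$ are independent standard Gaussian vectors. The $v_i$ are fixed and distinct.

For $M<\infty$ the joint model of observed and missing data is the Euler–Maruyama scheme with step $\delta=1/M$, reduced modulo 1, and all times are multiples of $\delta$. For $M=\infty$ it is the weak solution of (1). In either case $p_t(x,y;\theta)$ is the transition density and $\mathbb P(s,t,x,y;\theta)$ is the law of the bridge. Let $\nu$ be the law of $(v_i+\varsigma\zeta_i)_{i}$. The likelihood $L(\theta)$ and the conditional law $\mathbb Q_\theta$ of the path are given by

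$$L(\theta)\,\mathbb Q_\theta=\int\bigotimes_{i=1}^n p_1(x_{i-1},x_i;\theta)\,\mathbb P(i-1,i,x_{i-1},x_i;\theta)\;\nu(\mathrm dx). \tag{3}$$

The posterior is $\pi=L\mu/Z$, where $Z=\int L\,\mathrm d\mu$. The centred algorithm is the Gibbs sampler for $\Pi(\mathrm d\theta,\mathrm dV)=\pi(\mathrm d\theta)\mathbb Q_\theta(\mathrm dV)$. Its $\theta$-marginal kernel $P$ is a positive self-adjoint contraction of $L^2(\pi)$, and as in [19] its Dirichlet form is

$$\mathcal E(f)=\langle f,(I-P)f\rangle_\pi=\mathbb E_\Pi\operatorname{Var}(f\mid V)=\inf_g\mathbb E_\Pi\{f(\theta)-g(V)\}^2 . \tag{4}$$

The usual obstruction is present in this model. When $M=\infty$, the path determines $\Phi(\theta(V_0))$ through (2), and $\theta'(x)$ has no atoms under $\mu$ for any $x$. Hence, by Fubini's theorem, $\mathbb Q_\theta\perp\mathbb Q_{\theta'}$ for every $\theta$ and $\mu$-almost every $\theta'$.

### 2.2 The noisy case

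**Theorem 1.** *Consider the model and priors of Section 2.1, with $d\ge1$.*

*(a) If $\varsigma>0$ and $\int_1^\infty\omega(t)t^{-2}\,\mathrm dt<\infty$, there is $c>0$ such that $\mathcal E(f)\ge c\operatorname{Var}_\pi f$ for all $f\in L^2(\pi)$ and all $1\le M\le\infty$.*

*(b) If the integral diverges and $M=\infty$, then for any $\varsigma\ge0$ we have $P(\theta,\{\theta\})=1$ for $\pi$-almost every $\theta$.*

Part (a) covers all Matérn priors, and $\omega(t)=t^a$ for $a<1$. Part (b) covers $\omega(t)=t$. The pairs $(\theta,\theta')$ with non-singular path laws form a null set, but in case (a) the algorithm can cross the parameter space using only such pairs.

### 2.3 The exact case

Without error every imputed path visits the points $v_i$, so some information must be conserved. The next result says exactly how much.

**Theorem 2.** *Let $d\ge1$, $\varsigma=0$ and $M=\infty$, and let the prior be Matérn of regularity $\alpha$. Let $\mathcal J$ be generated by*

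$$\partial^\beta\theta(v_i),\qquad 0\le i\le n,\quad|\beta|<\alpha .$$

*For $\pi$-almost every starting point these variables are almost surely constant along the chain. Moreover, $P^kf\to\mathbb E_\pi[f\mid\mathcal J]$ in $L^2(\pi)$ for every $f\in L^2(\pi)$.*

Thus for $\alpha\le1$ the algorithm samples the correct posterior of the whole function, given its initial values at the $n+1$ observations. The $\sigma$-field $\mathcal J$ is a germ field of the prior. The link between germ fields and spectral densities goes back to [17].

## 3 Mixing time of the centred algorithm

### 3.1 The rate

By Theorems 1 and 2, a Matérn prior can lead to slow mixing only when $M$ is large and $\varsigma$ is small. Let $t_{\rm mix}(\varepsilon)$ be the least $k$ such that $\|\lambda P^k-\pi\|_{\rm TV}\le\varepsilon$ for every probability measure $\lambda\le\varepsilon^{-1}\pi$. Define

$$r=\max\{\varsigma,\,M^{-1/(2\alpha+2)}\},\qquad \ell=\begin{cases}1,&d\ge3,\\ \log(1/r),&d=2.\end{cases}$$

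**Theorem 3.** *Let $d\ge2$ and let the prior be Matérn of regularity $\alpha>0$. For every $\varepsilon\in(0,1/2)$ there are $c,C,r_0>0$, independent of $M\le\infty$ and $\varsigma\ge0$, such that whenever $0<r\le r_0$,*

$$c\,r^{-2\alpha}\le t_{\rm mix}(\varepsilon)\le C\,r^{-2\alpha}\ell^2 .$$

*In particular, for exact observations and $d\ge3$ the mixing time is of order $M^{\alpha/(\alpha+1)}$.*

The exponent has a simple informal explanation. A bump of width $\rho$ and unit Cameron–Martin norm has height $\rho^\alpha$. Placed at an observation, it is seen by about $M\rho^2$ increments when $d\ge3$. The path cannot detect it if $M\rho^{2\alpha+2}\le1$, and can miss it if $\rho\le\varsigma$. Hence $\theta(v_i)$ moves in steps of size $r^\alpha$. The linear rate of [24] is approached as $\alpha\to\infty$. Most of the work below goes into showing that no other function of $\theta$ is slower.

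### 3.2 Local updates of the coefficient

We compare $P$ with algorithms that resample the prior inside a region. For an open set $U$, let $H_U$ consist of the elements of $H$ that vanish outside $U$. Under $\mu$ we can write $\theta=\xi+\eta$, where $\xi$ and $\eta$ are independent Gaussian fields with Cameron–Martin spaces $H_U$ and $H_U^\perp$. The field $\xi$ vanishes outside $U$. For a set $G$ of parameters, put

$$\mathcal V_U(f)=\mathbb E_\mu\operatorname{Var}(f\mid\eta),\qquad \mathcal V_U^G(f)=\inf_a\int_G\{f(\theta)-a(\eta)\}^2\,\mathrm d\mu .$$

**Lemma 1.** *Let $f\in L^2(\mu)$.*

*(a) Let $\sum_j\chi_j=1$ be a finite partition of unity, with $\chi_j$ supported in $U_j$ and $\|\chi_jh\|\le m_j\|h\|$ for $h\in H$. For any weights $w_j>0$,*

$$\operatorname{Var}_\mu f\le\Big(\sum_j m_j^2/w_j\Big)\sum_jw_j\mathcal V_{U_j}(f).$$

*(b) If $\mathcal V_U(f)=0$ for all $U$ in some family, then $f$ is almost surely a function of the Gaussian variables indexed by $\bigcap_UH_U^\perp$.*

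The proof combines the Hermite expansion used for Gaussian Gibbs samplers in [2] with the splitting argument of domain decomposition [18].

The centred algorithm dominates a local update for either of two reasons: the path may miss the region, or it may carry little information about it. Let $A_U$ be the event that the path does not meet $\overline U$.

**Lemma 2.** *Let $f$ be bounded.*

*(a) $Z\mathcal E(f)\ge\int L(\theta)\,\mathbb Q_\theta(A_U)\{f-\mathbb E_\mu[f\mid\eta]\}^2\,\mathrm d\mu$.*

*(b) Let $M<\infty$ and let $G$ be closed and convex. Suppose that, for $\theta\in G$ and $h\in H_U$, the Fisher information of $\mathbb Q_\theta$ in direction $h$ is at most $\mathcal I\|h\|^2$. Then*

$$Z\mathcal E(f)\ge(1+\mathcal I)^{-1}\big(\inf_GL\big)\,\mathcal V_U^G(f).$$

Part (b) plays the Cramér–Rao inequality against the Brascamp–Lieb inequality. This pairing is used for another purpose in [8].

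### 3.3 Estimates for bridges

Fix $0<\gamma<\min\{1,\alpha\}$, and let $\Delta_l$ be the Littlewood–Paley blocks on the torus. We use the Hölder norm and its balls,

$$N(\theta)=\sup_{l\ge0}2^{l\gamma}\|\Delta_l\theta\|_\infty,\qquad G_K=\{N\le K\}.$$

By Fernique's theorem $N$ has all moments under $\mu$. Constants with subscript $K$ may depend on $K$.

Theorem 2.1 of [16] concerns Euler schemes in $\mathbb R^d$ with bounded drift and uniformly elliptic Hölder diffusion matrix. It gives two-sided Gaussian bounds for their densities, with constants that depend only on the bounds on the coefficients, the Hölder exponent, the dimension and the horizon. For the diffusion itself these bounds are classical (see Remark 2.4 there). Summing over periods, we have for $\theta\in G_K$, $0<t\le2$ and all $M$,

$$C_K^{-1}t^{-d/2}e^{-C_K|x-y|^2/t}\le p_t(x,y;\theta)\le C_Kt^{-d/2}e^{-|x-y|^2/(C_Kt)}. \tag{5}$$

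Rescale time by $t$ and space by $\sqrt t$. This shows that the upper bound, also in $\mathbb R^d$, holds with a constant independent of $\theta$ whenever $N(\theta)t^{\gamma/2}\le2$. Apply it at a time of order $(1+N)^{-2/\gamma}$, or use the one-step density if $\delta$ is larger than that. The Chapman–Kolmogorov equation then gives

$$p_t(x,y;\theta)\le C(1+N(\theta))^{d/\gamma},\qquad 1/2\le t\le1. \tag{6}$$

Consequently, uniformly in $M$ and $\varsigma$,

$$C^{-1}\le Z\le C,\qquad\|\mathrm d\pi/\mathrm d\mu\|_{L^2(\mu)}\le C,\qquad C_K^{-1}\le L\le C_K\ \text{ on }G_K. \tag{7}$$

The next two propositions provide the inputs for the two parts of Lemma 2.

**Proposition 1.** *Let $d\ge2$. For each $K$ there are $\kappa_K,c_K>0$ such that the following holds for all sufficiently large $M\le\infty$ and all $\theta\in G_K$. Suppose $R>0$, $R\ge M^{-1/(2\alpha+2)}$ and $|x-z|,|y-z|\ge R/2$. Then the bridge $\mathbb P(0,1,x,y;\theta)$ avoids $\overline B(z,\kappa_KR)$ with probability at least $c_K$ if $d\ge3$. If $d=2$, it does so with probability at least*

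$$\frac{c_K}{\Lambda(x)\Lambda(y)},\qquad\text{where }\Lambda(x)=\log(2/|x-z|).$$

**Proposition 2.** *Let $d\ge2$, let the prior be Matérn, and let $M<\infty$ be large, with $r=M^{-1/(2\alpha+2)}$. If $U$ is a ball of radius at most $r$ and $\theta\in G_K$, then the Fisher information of $\mathbb Q_\theta$ in a direction $h\in H_U$ is at most $C_K\ell^2\|h\|^2$.*

To prove the upper bound in Theorem 3, we cover the torus by balls that shrink towards the observations until they reach scale $r$. Each ball is handled by one of the two propositions, and Lemma 1 assembles the results into a weak Poincaré inequality of the kind studied in [3]. The lower bound comes from estimating $\Gamma(v_0;\theta)$ from the imputed path.

## 4 Discussion

In the models considered here, the behaviour of the centred algorithm depends on which features of $\theta$ are revealed by *every* path. Singularity of typical pairs of path laws does not decide the matter. For a Matérn prior these features are finitely many derivatives at the observations, and any amount of Gaussian observation error removes them. This also has a consequence for diagnostics. In the setting of Theorem 2 the algorithm is reducible, yet the trace of $\theta(x)$ is non-constant for every $x$ other than the observations.

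We do not claim that the centred algorithm is preferable to the non-centred ones of [23]. We count iterations with exact updates, and ignore their cost. The constants depend on the data, and the proofs give no useful control of them as $n$ grows. Theorem 3 does not cover $d=1$, and we do not know the correct logarithmic factor for $d=2$.

## Appendix A: Proofs of Lemmas 1 and 2 and Theorems 1 and 2

### A.1 Proof of Lemma 1

Let $E_U$ be the orthogonal projection onto $H_U$. Write the Wiener chaos expansion of $f$ as a sequence of symmetric tensors $f_k\in H^{\otimes k}$, normalised so that $\operatorname{Var}_\mu f=\sum_{k\ge1}\|f_k\|^2$. Conditioning on $\eta$ acts on $f_k$ as $(I-E_U)^{\otimes k}$ [15, Chapter 4]. This projection is bounded above by $(I-E_U)\otimes I^{\otimes(k-1)}$. Therefore

$$\mathcal V_U(f)\ge\sum_{k\ge1}\langle f_k,(E_U\otimes I^{\otimes(k-1)})f_k\rangle. \tag{8}$$

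Put $A=\sum_j m_j^2/w_j$. For $h\in H$,

$$\|h\|^2=\sum_j\langle\chi_jh,E_{U_j}h\rangle\le\|h\|\,A^{1/2}\Big(\sum_jw_j\|E_{U_j}h\|^2\Big)^{1/2}.$$

Thus $I\le A\sum_jw_jE_{U_j}$, and (a) follows from (8). In (b), (8) shows that each $E_U$ annihilates $f_k$ in its first factor, and by symmetry in every factor. Hence $f_k\in(\bigcap_UH_U^\perp)^{\otimes k}$. ∎

### A.2 Proof of Lemma 2

Let $g(V)=\mathbb E_\Pi[f\mid V]$, which is bounded and attains the infimum in (4).

(a) The restriction of the measure (3) to $A_U$ depends only on the values of $\theta$ outside $U$, and hence only on $\eta$. For $M<\infty$ this is clear from the product of Euler densities. For $M=\infty$, the restriction is determined by the transition densities of the process killed on $\overline U$. These do not involve the coefficients in $U$, by uniqueness for the stopped martingale problem.

Now restrict (4) to $A_U$ and integrate over $\xi$ first. For fixed $\eta$ and $V$, the integral of $\{f-g(V)\}^2$ is at least $\operatorname{Var}(f\mid\eta)$. This gives (a).

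(b) Fix $\eta$. Let $\xi$ have its Gaussian law conditioned on $\eta+\xi\in G$, let $V\sim\mathbb Q_{\eta+\xi}$, and put $\bar g(\xi)=\mathbb E[g\mid\xi]$. The derivative of $\bar g$ in direction $h$ is the covariance of $g$ with the score. So its gradient along $H_U$ satisfies $\|D\bar g\|^2\le\mathcal I\operatorname{Var}(g\mid\xi)$.

A standard Gaussian conditioned on a convex set satisfies the Poincaré inequality with constant 1 [6]. This extends to $\xi$: condition on all but its first $k$ coordinates, let $k\to\infty$, and use reverse martingale convergence and the zero–one law. Therefore

$$\operatorname{Var}\bar g\le\mathcal I\,\mathbb E\operatorname{Var}(g\mid\xi).$$

By the triangle and Cauchy–Schwarz inequalities,

$$\operatorname{Var}f\le(1+\mathcal I)\big\{\mathbb E(f-\bar g)^2+\mathbb E\operatorname{Var}(g\mid\xi)\big\}=(1+\mathcal I)\,\mathbb E(f-g)^2 .$$

Multiply by $\mu(G\mid\eta)$, integrate over $\eta$, and compare with (4). ∎

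### A.3 What one iteration conserves

Let $M=\infty$. We first show that, almost surely, the path enters every open cone with vertex $V_i$ at times arbitrarily close to $i$.

Consider a bridge on $[0,1]$ ending at $y$, and put $t_k=2^{-k}$. Given the past and $V_{1-t_k}=w$, the density of $V_{1-t_{k+1}}$ is

$$p_{t_{k+1}}(w,\cdot)\,p_{t_{k+1}}(\cdot,y)/p_{t_k}(w,y).$$

Suppose $|w-y|\le a\sqrt{t_k}$. By (5), this density gives a fixed cone with vertex $y$ a probability bounded below in terms of $a$, uniformly in large $k$. Also by (5), the variables $|V_{1-t_k}-y|/\sqrt{t_k}$ have bounded means, so their lower limit is finite. The conditional Borel–Cantelli lemma shows that the cone is entered infinitely often. The same argument applies at the initial point, with time running backwards. Countably many cones suffice.

It follows that a $C^j$ function vanishing along the path has zero Taylor polynomial of order $j$ at each $V_i$. Otherwise its lowest non-zero homogeneous term would prevent it from vanishing in some cone near the vertex.

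Now let $(\theta,V,\theta')$ be one stationary iteration. Both $(\theta,V)$ and $(\theta',V)$ have law $\Pi$. By (2), continuity and the injectivity of $\Phi$, we have $\theta=\theta'$ along the path. Hence, if prior draws are $C^j$,

$$\partial^\beta\theta(V_i)=\partial^\beta\theta'(V_i),\qquad|\beta|\le j,\quad 0\le i\le n. \tag{9}$$

### A.4 Proof of Theorem 1

(a) Ingham's construction [14] provides a probability density of arbitrarily small support whose Fourier transform is $O(e^{-|t|u(|t|)})$, whenever $u$ decreases to zero and $\int_1^\infty u(t)t^{-1}\mathrm dt<\infty$. By concavity we may take $u(t)=3\omega(t)/t$.

Choose the support in $[-1/10,1/10]$ and convolve with the indicator of $[1/4,3/4]$. Regard the result as a periodic function $\chi$ of the first coordinate $x_1$. Then $\chi$ is supported in $U_1=\{|x_1-1/2|<3/8\}$, and $1-\chi$ is supported in $U_2=\{|x_1|<3/8\}$. Moreover,

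$$\sum_k|\hat\chi(k)|e^{\omega(|k|)}<\infty .$$

Since $\omega$ is subadditive, Young's inequality shows that multiplication by $\chi$ is bounded on $H$.

The measure (3) is the law of the unconditioned process, weighted by a product of error densities. These are bounded above and below, so $L$ is bounded above and below, uniformly in $\theta$ and $M$.

The event $A_{U_j}$ occurs if the first coordinate stays in a given interval of length $1/4$. After the usual continuous interpolation, this coordinate is an Itô process with bounded drift and with variance rate bounded above and below. Remove the drift by Girsanov's theorem, at the price of a density with bounded second moment, and write the resulting martingale as a time-changed Brownian motion. This gives $L(\theta)\mathbb Q_\theta(A_{U_j})\ge c$, uniformly in $\theta$ and $M$.

Lemmas 1(a) and 2(a) now give, for bounded $f$,

$$\operatorname{Var}_\pi f\le C\operatorname{Var}_\mu f\le C'\{\mathcal V_{U_1}(f)+\mathcal V_{U_2}(f)\}\le C''\mathcal E(f).$$

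The inequality extends to $L^2(\pi)$ by density.

(b) The slope of the convex function $\omega(e^x)$ tends to infinity, since otherwise the integral would converge. Hence $\sum_k|\hat\theta(k)|e^{\omega(|k|)/2}$ has finite mean and is almost surely finite. Along any line, the $j$th derivative of $\theta-\theta'$ is therefore bounded by a random constant times $(2\pi)^jA_j$, where

$$A_j=\sup_{t\ge1}t^je^{-\omega(t)/2}.$$

The sequence $A_j$ is log-convex. Taking for $j$ the integer part of the slope of $\omega(e^x)/2$ at $x=\log t$, we find

$$\sup_jt^j/A_j\ge t^{-1}e^{\omega(t)/2},\qquad t\ge1.$$

The Denjoy–Carleman theorem [25, Theorem 19.11] states that the class defined by such bounds is quasi-analytic if $\int_1^\infty t^{-2}\log\sup_j(t^j/A_j)\,\mathrm dt=\infty$. This is the case here. By (9), all derivatives of $\theta-\theta'$ vanish at $V_0$. So $\theta=\theta'$ on every line through $V_0$, and hence everywhere. ∎

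### A.5 Proof of Theorem 2

Conservation follows from (9). By the spectral theorem, $P^k$ converges strongly to the projection onto $\{f:\mathcal E(f)=0\}$. This space is closed under truncation. It therefore remains to show that a bounded $f$ with $\mathcal E(f)=0$ is $\mathcal J$-measurable.

Let $U$ be a small ball whose closure contains no $v_i$. We claim that $\mathbb Q_\theta(A_U)>0$. The density of the process killed on $\overline U$ satisfies

$$p^U_t(x,v_i)\ge p_t(x,v_i)-\sup_{s\le t,\,w\in\overline U}p_s(w,v_i).$$

By (5), this is positive for small $t$ and $x$ near $v_i$. The complement of $\overline U$ is connected. So, by the support theorem [5, Section I.8], the killed process started at $v_{i-1}$ is in that neighbourhood of $v_i$ at time $1-t$ with positive probability. This proves the claim, and Lemma 2(a) gives $\mathcal V_U(f)=0$.

An element of $\bigcap_UH_U^\perp$, viewed as a functional on $H$, is a distribution supported on $\{v_0,\dots,v_n\}$. It is therefore a finite combination of derivatives of point masses. Such a combination is bounded on the Sobolev space of order $\alpha+d/2$ exactly when all the orders that occur are less than $\alpha$. Lemma 1(b) completes the proof, since $\pi$ and $\mu$ are equivalent. ∎

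## Appendix B: Proofs of Propositions 1 and 2

In this appendix constants may depend on $K$. We write $\mathbb P_x$ and $\mathbb E_x$ for the unconditioned process started at $x$.

### B.1 Proof of Proposition 1

We prove the result for any time-homogeneous chain with small step $\delta$ that satisfies (5). The case $M=\infty$ follows by applying it to dyadic skeletons, letting $\delta\to0$ and halving $\kappa_K$.

By (5) the chain has an invariant density bounded above and below. Its time reversal with respect to this density, denoted by $\hat{\mathbb P}$, therefore also satisfies (5).

*Hitting probabilities.* Let $\tau$ be the hitting time of $D=\overline B(z,\rho)$, with $\rho$ small, and let $a=|x-z|\ge2\rho$. For $w\in D$, (5) gives

$$\mathbb P_x(V_s\in D)\le C\rho^d(s+a^2)^{-d/2},\qquad \mathbb P_w(V_s\in D)\ge c\rho^d(s+\rho^2)^{-d/2}.$$

Apply the strong Markov property to the expected number of visits to $D$ up to time $2t$. For $t\le1$ we obtain

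$$\mathbb P_x(\tau\le t)\le C\,\frac{\int_0^t(s+a^2)^{-d/2}\,\mathrm ds}{\int_0^t(s+\rho^2)^{-d/2}\,\mathrm ds}. \tag{10}$$

Consider a bridge from $x$ to $y$ of duration between $1/4$ and $1$. Its first half has bounded density with respect to $\mathbb P_x$, and its reversed second half has bounded density with respect to $\hat{\mathbb P}_y$. So it hits $D$ with probability at most a constant times the sum of the bounds (10) for $x$ and $y$, with $t=1$. For $d\ge3$ and $\rho=\kappa R$ this is at most $C\kappa^{d-2}$, which proves the proposition in that case.

*Escape probabilities for $d=2$.* We claim that there is $\kappa_1>0$ such that, if $a\ge\delta^{1/(2\alpha+2)}/2$ and $\rho=\kappa_1a$, then

$$\mathbb P_x(\tau>1)\ge c/\Lambda(x). \tag{11}$$

When $a$ exceeds a fixed $a_0$, this follows from (10) by taking $\kappa_1$ small. For $a<a_0$ we use a last-exit argument in the manner of [9]. Let $D'=\overline B(z,2a)$, and let $e(w)$ be the probability that the chain started at $w$ does not visit $D'$ during $(0,1]$.

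Start the chain from the uniform law on $D'$. Its density at time $s$ is at most $C/(s+a^2)$. By (10), it visits $D'$ during $[1,2]$ with probability at most $C/\log(1/a)$, which is below $1/2$ if $a_0$ is small. Decomposing according to the last visit before time 1, we get

$$\frac12\le\sum_{0\le s<1}\frac C{s+a^2}\int_{D'}e\le C\delta^{-1}\log(1/a)\int_{D'}e .$$

On $B(z,a/2)$ we have $e\le Ce^{-a^2/(C\delta)}$. This is smaller than any power of $\delta$, because $a^2/\delta\ge\delta^{-\alpha/(\alpha+1)}/4$. Hence the annulus $D''=D'\setminus B(z,a/2)$ satisfies

$$\int_{D''}e\ge c\delta/\log(1/a).$$

Let $s\in[a^2,2a^2]$ and $w\in D''$. By (5) and (10), the density at $w$ and time $s$ of the chain started at $x$ and killed on $D$ is at least

$$p_s(x,w)-\mathbb P_x(\tau\le s)\sup_{0<u\le s,\,w'\in D}p_u(w',w)\ge\frac c{a^2}-\frac C{a^2\log(1/\kappa_1)} .$$

For small $\kappa_1$ this is at least $c'/a^2$. For each such $s$, consider the event that $\tau>s$, that $V_s\in D''$, and that $D'$ is not visited during $(s,s+1]$. These events are disjoint, each implies $\tau>1$, and there are at least $a^2/(2\delta)$ of them. Summing their probabilities proves (11).

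*Joining the two ends for $d=2$.* Let $\rho=\kappa R$ with $\kappa\le\min\{\kappa_1/2,1/4\}$. Then (11) applies to $D=\overline B(z,\rho)$, both under $\mathbb P_x$ and under $\hat{\mathbb P}_y$. Fix a grid time $t\in[1/4,1/3]$.

Choose $u>0$ small, and then $\kappa$ small. By (10), a bridge of duration $1-2t$ with endpoints outside $B(z,\rho^u)$ hits $D$ with probability at most

$$C\,\frac{\log(1+\rho^{-2u})}{\log(1+\rho^{-2})}\le\frac12 .$$

So the killed density over time $1-2t$ between such points is bounded below. Also $\mathbb P_x(|V_t-z|<\rho^u)\le C\rho^{2u}$. Since $\Lambda(x)\le\log(1/\rho)$, this is less than half the bound (11) when $\kappa$ is small. The same holds under $\hat{\mathbb P}_y$.

By the Markov property at times $t$ and $1-t$, the killed density from $x$ to $y$ at time 1 is at least $c/\{\Lambda(x)\Lambda(y)\}$. Dividing by $p_1(x,y)\le C$ completes the proof. ∎

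### B.2 Proof of Proposition 2

First, if $U$ is a ball of radius $\rho$ and $h\in H_U$, then

$$\|h\|_\infty\le C\rho^\alpha\|h\|, \tag{12}$$

where $C$ does not depend on $K$. Indeed, splitting the Fourier series at a frequency $u\ge1$ gives

$$\|h\|_\infty\le C(u\rho)^d\|h\|_\infty+Cu^{-\alpha}\|h\|,$$

and we take $u$ to be a small multiple of $1/\rho$. If $\rho$ is too large for this, (12) is the Sobolev embedding.

Put $a=\|h\|_\infty$, and let $\mathsf s(w,w')$ be the derivative of $\log p_\delta(w,w';\theta)$ in direction $h$. It is a weighted average, over periods, of Gaussian scores. By Jensen's inequality,

$$|\mathsf s(w,w')|^j\,p_\delta(w,w')\le C|h(w)|^j\delta^{-d/2}e^{-|w-w'|^2/(C\delta)},\qquad j=2,4. \tag{13}$$

The score of $\mathbb Q_\theta$ is the centred sum of these terms along the path. By (3), it suffices to bound the $L^2$ norm of their sum under one bridge $\mathbb P(0,1,x,y;\theta)$, uniformly in $x$ and $y$. The terms are martingale differences under $\mathbb P_x$, though not under the bridge.

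We split the steps into three kinds of block: the last step; the intervals $[1-2t,1-t]$ with $t=2^l\delta\le1/4$; and the remaining initial interval, which lies in $[0,3/4]$. By (5) and (13), the last step contributes a second moment of at most $Ca^2$. On the initial interval the bridge has bounded density with respect to $\mathbb P_x$, so the second moment is at most

$$Ca^2\sum_{s\le1}\mathbb P_x(V_s\in U)\le Ca^2\sum_{s\le1}r^d(s+r^2)^{-d/2}\le Ca^2r^2\ell/\delta .$$

Let $S_t$ be the sum over $[1-2t,1-t]$. Its second moment under the bridge is at most $C\,\mathbb E_x[S_t^2\,p_t(V_{1-t},y)]$, which we bound in two ways.

Using $p_t\le Ct^{-d/2}$, and $\mathbb P_x(V_s\in U)\le Cr^d$ for $s\ge1/2$, we get $Ca^2(t/\delta)\,r^dt^{-d/2}$.

Alternatively, condition on $V_{1-2t}=w$, whose density is bounded. By Burkholder's inequality, the conditional fourth moment of $S_t$ is at most $Ca^4(t/\delta)^2$. The conditional second moment of $p_t(V_{1-t},y)$ is at most $Ct^{-d/2}p_{2t}(w,y)$, and the square root of this function has bounded integral in $w$. The Cauchy–Schwarz inequality gives the bound $Ca^2t/\delta$.

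Summing over the dyadic values of $t$, the $L^2$ norm of the total is at most

$$Ca\,\delta^{-1/2}\Big(r\ell+\sum_tt^{1/2}\min\{1,r^{d/2}t^{-d/4}\}\Big)\le Ca\,\delta^{-1/2}r\ell .$$

By (12), the square of this is at most $Cr^{2\alpha+2}M\ell^2\|h\|^2=C\ell^2\|h\|^2$. ∎

## Appendix C: Proof of Theorem 3

Here constants without a subscript do not depend on $K$, $M$ or $\varsigma$.

### C.1 The upper bound

Fix $K\ge4$, and take $\kappa\le\kappa_K$ small. Throughout, $|f|\le1$.

*Step 1: a cover.* Let $R(x)=\max\{r,\min_i|x-v_i|\}$, which is 1-Lipschitz. The Whitney construction [13, Section 1.4] gives balls $U_j=B(z_j,\rho_j)$ of bounded overlap, with $\rho_j=\kappa R(z_j)$. It also gives a subordinate partition of unity with $|\partial^\beta\chi_j|\le C_\beta\rho_j^{-|\beta|}$. The overlap and the $C_\beta$ do not depend on $\kappa$ or $r$. Thus

$$\sum_j\rho_j^d\le C,\qquad S:=\sum_j\rho_j^{-\alpha}\le C\int(\kappa R)^{-\alpha-d}\,\mathrm dx\le C_Kr^{-\alpha}.$$

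The Sobolev space of order $\alpha+d/2$ is an algebra. By interpolation between integer orders, $\chi_j$ has norm at most $C\rho_j^{-\alpha}$ in it. So Lemma 1(a) applies with $m_j=C\rho_j^{-\alpha}$.

Take $w_j=\rho_j^{-2\alpha}/(\rho_j^d+\rho_j^{-\alpha}/S)$. For every $F\in L^2(\mu)$ we then have

$$\operatorname{Var}_\mu F\le C\sum_jw_j\mathcal V_{U_j}(F),\qquad\sum_jw_j\le S^2,\qquad w_j\le\rho_j^{-2\alpha-d}. \tag{14}$$

*Step 2: each ball.* We claim that, for small $r$,

$$\mathcal V_{U_j}^{G_K}(f)\le C_K\ell^2\,\mathcal E(f). \tag{15}$$

If $R(z_j)=M^{-1/(2\alpha+2)}$, this follows from Proposition 2, Lemma 2(b) and (7).

Otherwise $R(z_j)=\max\{\varsigma,\min_i|z_j-v_i|\}$. With $\nu$-probability bounded below, we then have

$$|x_i-z_j|\ge R(z_j)/2\quad\text{and}\quad|x_i-v_i|\le2\varsigma\qquad\text{for all }i.$$

Indeed, if $|v_i-z_j|\ge R(z_j)$ it suffices that $|x_i-v_i|\le\varsigma/2$. If not, then $R(z_j)=\varsigma$, and we have only removed a ball of radius $\varsigma/2$ from one of radius $2\varsigma$.

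On this event the $x_i$ are separated. So all but at most one of them are at a distance from $z_j$ that is bounded below, and the exceptional point is an endpoint of at most two bridges. Proposition 1 and (3) give $L(\theta)\mathbb Q_\theta(A_{U_j})\ge c_K\ell^{-2}$ on $G_K$. Now (15) follows from Lemma 2(a).

*Step 3: a cut-off.* Let $\Psi=\min\{1,(2-2N/K)_+\}$, which equals 1 on $G_{K/2}$ and vanishes outside $G_K$. Since the weights $w_j$ are large, we need $\Psi$ to be insensitive to local changes.

Levels $l$ with $2^{l\gamma}\|\Delta_l\theta\|_\infty<1$ do not affect $\Psi$ near $\theta$. Also $\|\Delta_lh\|_\infty\le C2^{ld}\|h\|_{L^1}$. Hence, wherever the derivative exists,

$$|\partial_h\Psi|\le CK^{-1}\,\Xi(\theta)\,\|h\|_{L^1},\qquad\Xi=\sum_l2^{l(\gamma+d)}\,\mathbf 1\{2^{l\gamma}\|\Delta_l\theta\|_\infty\ge1\}.$$

For any $\gamma'\in(\gamma,\min\{1,\alpha\})$, the variable $\Xi$ is bounded by a multiple of a power of the $C^{\gamma'}$ norm of $\theta$. So $\mathbb E_\mu\Xi^2<\infty$.

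By (12), $\|h\|_{L^1}\le C\rho_j^{\alpha+d}\|h\|$ for $h\in H_{U_j}$. The function $\Psi$ is Lipschitz along $H$, so the Gaussian Poincaré inequality in $\xi$ gives $\mathcal V_{U_j}(\Psi)\le CK^{-2}\rho_j^{2\alpha+2d}$. Therefore

$$\sum_jw_j\mathcal V_{U_j}(\Psi)\le CK^{-2}\sum_j\rho_j^d\le CK^{-2}. \tag{16}$$

It is essential that this bound does not depend on $\kappa$.

*Step 4: conclusion.* Put $a=\mathbb E_\mu[f\mid\eta,\theta\in G_K]$, or zero where this is undefined, and $\bar\Psi=\mathbb E_\mu[\Psi\mid\eta]$. The identity $f\Psi-a\bar\Psi=(f-a)\Psi+a(\Psi-\bar\Psi)$ gives

$$\mathcal V_U(f\Psi)\le2\mathcal V_U^{G_K}(f)+2\mathcal V_U(\Psi).$$

Apply (14) to $F=f\Psi$, and use (15), (16) and $\mu(N>K/2)\le CK^{-2}$. By (7) and the Cauchy–Schwarz inequality, we obtain

$$(\operatorname{Var}_\pi f)^2\le C\operatorname{Var}_\mu f\le C_Kr^{-2\alpha}\ell^2\,\mathcal E(f)+CK^{-2}.$$

Now replace $f$ by $P^kf$. Since $P$ is positive, $\mathcal E(P^kf)\le\sup_{0\le x\le1}x^{2k}(1-x)\le1/k$. Choose $K$ with $CK^{-2}\le\varepsilon^8/2$, and then $k\ge2\varepsilon^{-8}C_Kr^{-2\alpha}\ell^2$. This gives $\operatorname{Var}_\pi(P^kf)\le\varepsilon^4$. Hence $|\lambda P^kf-\pi f|\le\varepsilon$ whenever $\lambda\le\varepsilon^{-1}\pi$. ∎

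### C.2 The lower bound

Take $v_0=0$. The matrix $\Phi(\theta(0))$ has no atoms under $\mu$. By Fubini's theorem, applied to two independent copies, there is a symmetric matrix $J$ such that

$$f(\theta)=\phi(\theta(0)),\qquad\phi=\operatorname{tr}(J\Phi),$$

has no atoms either. We shall prove that

$$\mathcal E(f)\le Cr^{2\alpha}. \tag{17}$$

This suffices, for the following reason. Let $m_f$ be a median of $f$ under $\pi$, and let $\lambda=\pi(\cdot\mid f\le m_f)\le2\pi$. The stationary chain satisfies

$$\mathbb E\{f(\theta_k)-f(\theta_0)\}^2=2\langle f,(I-P^k)f\rangle_\pi\le2k\,\mathcal E(f).$$

Hence, for any $u>0$,

$$\lambda P^k(f>m_f)\le2\pi(|f-m_f|\le u)+4k\,\mathcal E(f)/u^2 .$$

By (7), the first term tends to zero with $u$, uniformly in $M$ and $\varsigma$. Since $\pi(f>m_f)=1/2$, the total variation distance exceeds $\varepsilon$ for $k\le cr^{-2\alpha}$.

By (4), we can prove (17) by estimating $f$ from the path. We use local polynomial regression over a time interval of length $O(r^2)$. By (3), (6) and (7), the law under $\Pi$ of $\theta$ and this piece of path has density at most $C(1+N)^{nd/\gamma}$ with respect to a reference law. Under the reference law, $\theta\sim\mu$ and the process runs unconditioned from $\varsigma\zeta_0$. By the Cauchy–Schwarz inequality, it suffices to find an estimator with fourth-moment error $O(r^{4\alpha})$ under the reference law.

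We truncate the estimator to the range of $\phi$, so events of probability $O(r^{4\alpha})$ can be ignored. In particular we may assume $N\le r^{-\gamma}$. We may also work with the path lifted to $\mathbb R^d$, since it leaves $B(0,1/2)$ with probability at most $Ce^{-c/r^2}$.

*The estimator.* If $M=\infty$, put $\delta=r^2$ for the rest of the proof. Let $m'=\lceil r^2/\delta\rceil$ and $m=(k_1+1)m'$, where $k_1$ is a fixed integer chosen below. For $0\le j<m$ put $X_j=V_{j\delta}/r$. These variables have uniformly bounded moments of every order.

If $M<\infty$, let

$$Y_j=\delta^{-1}D_j^TJD_j,\qquad D_j=V_{(j+1)\delta}-V_{j\delta}-\delta b(V_{j\delta}).$$

Then $Y_j=\phi(\theta(rX_j))+e_j$, where the $e_j$ are martingale differences with bounded conditional moments. Moreover $m^{-1/2}\le r^\alpha$. If $M=\infty$, then (2) provides the same variables with $e_j=0$.

Let $D=\lfloor\alpha\rfloor$, let $\psi(x)$ be the vector of monomials of degree at most $D$, and define

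$$\Sigma=\frac1m\sum_j\psi(X_j)\psi(X_j)^T,\qquad\hat f=\psi(0)^T\Sigma^{-1}\frac1m\sum_j\psi(X_j)Y_j .$$

*The bias.* Split $\theta=\theta^{\rm lo}+\theta^{\rm hi}$ at frequency $1/r$. Consider the stationary Gaussian fields on $\mathbb R^d$

$$r^{-\alpha}\theta^{\rm hi}(rx)\qquad\text{and}\qquad r^{-|\beta|\alpha/(D+1)}\,\partial_x^\beta\{\theta^{\rm lo}(rx)\},\quad1\le|\beta|\le D+1 .$$

Summing the Fourier variances, and using $D\le\alpha<D+1$, shows that their variances are bounded uniformly in $r$. In the same way, their increments have variance at most $C|x-y|^{2\gamma}$. Apply Kolmogorov's criterion on unit cubes and sum over the cubes. This bounds all these fields by $W(1+|x|)$, where every moment of $W$ is bounded uniformly in $r$.

Let $T$ be the Taylor polynomial of degree $D$ of $\phi(\theta^{\rm lo}(rx))$ at 0. By the chain rule, each term in a derivative of order $D+1$ of this function carries the total factor $r^\alpha$. Hence

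$$|\phi(\theta(rx))-T(x)|\le Cr^\alpha(1+W)^C(1+|x|)^C,\qquad x\in\mathbb R^d. \tag{18}$$

Least squares reproduces polynomials of degree $D$, so

$$\hat f-f=T(0)-f+\psi(0)^T\Sigma^{-1}\frac1m\sum_j\psi(X_j)\big\{e_j+\phi(\theta(rX_j))-T(X_j)\big\}.$$

By (18) and Burkholder's inequality, both $T(0)-f$ and the last average are $O(r^\alpha)$ in $L^8$. It remains to bound $\lambda_{\min}(\Sigma)^{-1}$ in $L^8$ on the event $N\le r^{-\gamma}$.

*The design.* For $0\le i<m'$, let $\Sigma_i=\sum_{l=1}^{k_1}(\psi\psi^T)(X_{i+lm'})$. Then $\Sigma$ dominates the average of the $\Sigma_i$ divided by $k_1+1$. Since $\lambda_{\min}^{-8}$ is convex, it suffices to bound $\mathbb E\lambda_{\min}(\Sigma_i)^{-8}$ uniformly in $i$.

The time gaps between time zero and the successive points in $\Sigma_i$ lie in $[r^2,4r^2]$. So the rescaled form of the upper bound in (5) applies, with constants independent of $\theta$. The joint density of these points is therefore bounded by a constant times that of $k_1$ independent centred Gaussian vectors. We may replace the points by such vectors. Their common variance does not affect finiteness of the moment, since rescaling multiplies $\psi$ by an invertible matrix.

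Let $k_0$ be the dimension of $\psi$. The Gram matrix $\Sigma'$ of $k_0$ standard Gaussian points satisfies

$$\lambda_{\min}(\Sigma')\ge\det\Sigma'/(\operatorname{tr}\Sigma')^{k_0-1},$$

and its determinant is a non-zero polynomial. For any non-zero polynomial $Q$ of a Gaussian vector, $\Pr(|Q|\le u)\le Cu^c$ for some $c>0$ [7]. Since the trace has all moments, $\Pr(\lambda_{\min}(\Sigma')\le u)\le Cu^{c'}$ for some $c'>0$.

With $k_1=k_0k_2$, the matrix $\Sigma_i$ is a sum of $k_2$ independent copies of $\Sigma'$, so the exponent becomes $c'k_2$. Taking $k_2>8/c'$ gives the required moment, and proves (17). ∎
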